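\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ct}{\tilde{C}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\CQFD}{\hfill\qed\medbreak}

\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Example}{Example}

\begin{document}

\begin{frontmatter}

\title{Tail dependence of Liebscher copulas with arbitrary distortions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Liebscher copula is a product of copulas whose arguments are distorted by monotone functions. Arbel, Crispino and Girard computed its bivariate tail dependence functions for distortions that are regularly varying at $0$ or differentiable at $1$. We give, in every dimension, necessary and sufficient conditions on the distortions for the construction to preserve the existence of tail dependence functions. Our main result is that the formulas themselves need no regularity of the distortions. Suppose that the factors have tail dependence functions which are analytic and definable in an o-minimal structure, as in the Clayton, Gumbel, H\"usler--Reiss and Student models. Then a nonzero tail dependence function of the product, whenever it exists, is given by the same formula as for regular distortions. In the lower tail, no finite order of smoothness can replace analyticity. We also give conditions under which lower tail dependence of a single Liebscher copula forces its distortions to be regularly varying.
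\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $\bm X=(X_1,\dots,X_d)$, $d\ge2$, be a random vector with continuous marginal distribution functions $F_1,\dots,F_d$. Its dependence structure is described by its copula, the distribution function of $(F_1(X_1),\dots,F_d(X_d))$. Many classical copulas are invariant under permutations of their arguments. The following construction, which extends a device of Khoudraji~\cite{Khoudraji}, is a standard way to break this symmetry.

\begin{Theo}[Liebscher \cite{Liebscher}]\label{theoLieb}
Let $C_1,\dots,C_K$ be $d$-variate copulas. Let $g_j^{(k)}:[0,1]\to[0,1]$ be continuous and nondecreasing, with $g_j^{(k)}(0)=0$ and $\prod_{k=1}^K g_j^{(k)}(u)=u$ for all $u\in[0,1]$ and $j\in\{1,\dots,d\}$. Then
\begin{equation}\label{eq:lieb}
\Ct(\bm u)=\prod_{k=1}^K C_k\big(g_1^{(k)}(u_1),\dots,g_d^{(k)}(u_d)\big)
\end{equation}
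is a copula.
\end{Theo}

We call the $C_k$ the \emph{factors} and the $g_j^{(k)}$ the \emph{distortions} of $\Ct$. Bounds on its tail dependence coefficients appear in~\cite{Liebscher,Liebscher2}. Exact expressions are due to Arbel, Crispino and Girard~\cite[Proposition~1]{ACG}, who treat three situations in dimension two.
\begin{itemize}
\item If $g_1^{(k)}=g_2^{(k)}$ is regularly varying at $0$ with index $\gamma_k>0$ for all $k$, then the lower tail dependence function is $\Lambda_L(\Ct;x,y)=\prod_k\Lambda_L(C_k;x^{\gamma_k},y^{\gamma_k})$.
\item If $g_1^{(k)}/g_2^{(k)}$ tends to $0$ at the origin for some $k$, then $\Lambda_L(\Ct;\cdot)=0$.
\item If each $g_j^{(k)}$ has a derivative $a_{kj}$ at $1$, then the upper tail dependence function is $\Lambda_U(\Ct;x,y)=\sum_k\Lambda_U(C_k;a_{k1}x,a_{k2}y)$.
\end{itemize}
More recently, Craiu and Nieto-Barajas~\cite[Proposition~4]{CraiuNB} computed tail coefficients of Khoudraji transforms of Archimedean copulas. Hofert and Pang~\cite[Proposition~3.4]{HofertPang} obtained the tail copulas of compound copulas, a class containing~\eqref{eq:lieb}, under a scaling condition on the linking functions. All these results give sufficient conditions. They leave two questions open: (i) which conditions on the distortions are necessary, and (ii) can irregular distortions produce tail dependence functions that regular ones cannot?

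This paper makes three contributions. First, we characterize, for both tails and all $d$ and $K$, the distortions for which $\Ct$ has a tail dependence function whenever its factors do (Theorem~\ref{theo:exist}). Together with Proposition~\ref{prop:zero}, this contains the three statements above. Second, and this is our main result, we show that the answer to (ii) is negative for a class of factors that includes the usual smooth models (Theorem~\ref{theo:main}). Without analyticity the answer is positive (Proposition~\ref{prop:sharp}). Third, we prove a converse for fixed factors, in which regular variation of the distortions is deduced from the tail dependence of $\Ct$ (Proposition~\ref{prop:converse}).

The difficulty in (ii) is that the oscillations of different factors may cancel in the product. Cancellation is also the central issue in the inverse problems for regular variation of linear filters studied in~\cite{JMRS}, but the equations here are nonlinear in the unknown functions. We pass to the set of limits of the rescaled distortions, in the manner of Azarin's limit sets~\cite{Azarin}, and select a recurrent element by Birkhoff's minimal set argument. We then use the principle that unbounded sets definable in an o-minimal structure are asymptotically invariant under translations, which comes from Peterzil and Steinhorn~\cite{PeterzilSteinhorn} and Peterzil and Starchenko~\cite{PeterzilStarchenko}; see also~\cite{UllmoYafaev}. The last step is a Fourier argument of the kind used for the identifiability of finite mixtures~\cite{YakowitzSpragins}.

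Section~\ref{sec:tail} states the general results. Section~\ref{sec:examples} examines two subclasses which show the role of the assumptions, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Tail properties of the copula}\label{sec:tail}

\subsection{Tail dependence functions}

The \emph{lower tail dependence function} and the \emph{stable tail dependence function} of a copula $C$ are
$$
\Lambda_L(C;\bm x)=\lim_{\eps\to0}\frac{C(\eps\bm x)}{\eps},\qquad
\ell(C;\bm x)=\lim_{\eps\to0}\frac{1-C(\bm 1-\eps\bm x)}{\eps},
$$
provided the limits exist for all $\bm x\in\R_+^d$; see~\cite{JoeLiNik,GudendorfSegers}. Both are homogeneous of degree one. The convergence is locally uniform because copulas are Lipschitz. The function $\ell$ describes the upper tail: $\Lambda_U(C;x,y)=x+y-\ell(C;x,y)$ when $d=2$, and in general inclusion--exclusion gives the upper tail dependence functions of all margins. We write
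$$
\Lambda_k=\Lambda_L(C_k;\cdot),\qquad \lambda_k=\Lambda_k(\bm 1),\qquad \ell_k=\ell(C_k;\cdot).
$$
The size of the lower tail of $\Ct$ is governed by
$$
\omega(u)=\frac1u\prod_{k=1}^K\min_{j}g_j^{(k)}(u),\qquad u\in(0,1].
$$
For each $j$, $\omega$ is the product over $k$ of the ratios $\min_i g_i^{(k)}/g_j^{(k)}\le1$. Hence
\begin{equation}\label{eq:ratio}
\omega\le g_i^{(k)}/g_j^{(k)}\le1/\omega\qquad\text{for all }i,j,k.
\end{equation}

\begin{Prop}\label{prop:zero}
One always has $\Ct(u\bm1)\le u\,\omega(u)$. If $\Lambda_1,\dots,\Lambda_K$ exist, then
$$
\Ct(u\bm1)\ge(\lambda_1\cdots\lambda_K+o(1))\,u\,\omega(u)\qquad\text{as }u\to0,
$$
and $\Lambda_L(\Ct;\cdot)$ exists and vanishes identically if and only if $\lambda_1\cdots\lambda_K=0$ or $\omega(u)\to0$.
\end{Prop}

In particular, if all $\lambda_k$ are positive and $\ln g_j^{(k)}(u)/\ln u\to\gamma_{kj}$ as $u\to0$, then the lower tail order~\cite{HuaJoe} is $\lim_{u\to0}\ln\Ct(u\bm1)/\ln u=\sum_k\max_j\gamma_{kj}$.

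\subsection{Existence}

Consider the following conditions on the distortions.
\begin{description}
\item[(L)] There are $\gamma_k\ge0$ and $c_{kj}>0$ such that, for all $j,k$ and $x>0$,
\begin{equation}\label{eq:RV}
g_j^{(k)}(\eps x)/g_1^{(k)}(\eps)\longrightarrow c_{kj}\,x^{\gamma_k}\qquad\text{as }\eps\to0.
\end{equation}
\item[(U)] For each $k$, either $g_1^{(k)},\dots,g_d^{(k)}$ are all differentiable at $1$, or, for all $i\ne j$,
$$
\min\big(1-g_i^{(k)}(1-\eps),\,1-g_j^{(k)}(1-\eps)\big)=o(\eps)\qquad\text{as }\eps\to0.
$$
\end{description}

\begin{Theo}\label{theo:exist}
Fix the distortions in~\eqref{eq:lieb}.
\begin{description}
\item{\rm(i)} Lower tail. The function $\Lambda_L(\Ct;\cdot)$ exists for every choice of factors for which $\Lambda_1,\dots,\Lambda_K$ exist if and only if $\omega(u)\to0$ as $u\to0$ or {\rm(L)} holds. Under {\rm(L)},
\begin{equation}\label{eq:formL}
\Lambda_L(\Ct;\bm x)=\prod_{k=1}^K\Lambda_k\big(c_{k1}x_1^{\gamma_k},\dots,c_{kd}x_d^{\gamma_k}\big),\quad\bm x\in(0,\infty)^d,
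\qquad\text{where }\sum_{k=1}^K\gamma_k=1,\quad\prod_{k=1}^Kc_{kj}=1 .
\end{equation}
\item{\rm(ii)} Upper tail. The function $\ell(\Ct;\cdot)$ exists for every choice of factors for which $\ell_1,\dots,\ell_K$ exist if and only if {\rm(U)} holds. In that case,
\begin{equation}\label{eq:formU}
\ell(\Ct;\bm x)=\sum_{k=1}^K\ell_k(a_{k1}x_1,\dots,a_{kd}x_d),\quad\bm x\in\R_+^d,
\qquad\text{where }a_{kj}\ge0,\quad\sum_{k=1}^Ka_{kj}=1,
\end{equation}
and $(a_{kj})$ may be any cluster point of the array $\big((1-g_j^{(k)}(1-\eps))/\eps\big)_{k,j}$ as $\eps\to0$.
\end{description}
\end{Theo}

The sufficiency parts extend the computation in~\cite{ACG}. The constants $c_{kj}$ describe a regime that is not covered there, in which the distortions are asymmetric and lower tail dependence survives; see Example~\ref{ex:asym}.

\subsection{Arbitrary distortions}

For given factors, the tail dependence functions of $\Ct$ may exist although (L) or (U) fails. We now determine them in that case.

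Fix an o-minimal structure on the real field which contains the exponential function~\cite{vdD}, and call its sets and functions \emph{definable}. For the examples, one may take the Pfaffian closure of the real field~\cite{Speissegger}. It contains the logarithm and the real powers, and it is closed under algebraic operations, composition and taking antiderivatives of continuous functions of one variable. We say that a homogeneous function $\Lambda$ on $(0,\infty)^2$ is \emph{tame} if $\Lambda(\cdot,1)$ is definable and real-analytic on $(0,\infty)$.

The functions $0$, $(x^{-\theta}+y^{-\theta})^{-1/\theta}$ and $x+y-(x^\theta+y^\theta)^{1/\theta}$ are tame. So are the H\"usler--Reiss and Student tail dependence functions, which are built from powers, logarithms and a univariate Gaussian or Student distribution function. Finite mixtures of tame functions are tame.

Only bivariate functions need to be tame. For $j\ge2$, let $\Lambda_k^{1j}(x_1,x_j)$ be the increasing limit of $\Lambda_k(\bm x)$ as all other coordinates tend to infinity; thus $\Lambda_k^{12}=\Lambda_k$ when $d=2$. For $i\ne j$, let $\Upsilon_k^{ij}$ be the upper tail dependence function of the $(i,j)$ margin of $C_k$.

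\begin{Theo}\label{theo:main}
Let $\Ct$ be given by~\eqref{eq:lieb}, with arbitrary distortions.
\begin{description}
\item{\rm(i)} Lower tail. Assume that all $\Lambda_k$ exist and all $\Lambda_k^{1j}$ are tame. If $\Lambda_L(\Ct;\cdot)$ exists and is not identically zero, then there are $\gamma_k\ge0$ and $c_{kj}>0$ such that~\eqref{eq:formL} holds. Moreover, \eqref{eq:RV} holds with these constants along a sequence $\eps_n\to0$ that does not depend on $j,k,x$.
\item{\rm(ii)} Upper tail. Assume that all $\ell_k$ exist and all $\Upsilon_k^{ij}$ are tame. If $\ell(\Ct;\cdot)$ exists, then~\eqref{eq:formU} holds for some array $(a_{kj})$.
\item{\rm(iii)} Lower tail, two factors. Let $K=d=2$ and assume only that $\Lambda_1$ and $\Lambda_2$ exist. If $\Lambda_L(\Ct;\cdot)$ exists and is not identically zero, then~\eqref{eq:formL} holds for some $\gamma_k\ge0$ and $c_{kj}>0$.
\end{description}
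\end{Theo}

Thus, although the distortions range over an infinite-dimensional set, tame factors generate only the finite-dimensional families~\eqref{eq:formL} and~\eqref{eq:formU}, together with the zero function in the lower tail.

\subsection{A converse for fixed factors}

The next result gives two situations in which the convergence along a sequence in Theorem~\ref{theo:main}(i) is a full limit.

\begin{Prop}\label{prop:converse}
In the setting of Theorem~\ref{theo:main}{\rm(i)}, suppose that $\Lambda_L(\Ct;\cdot)$ exists and is not identically zero, and let $\gamma_1,\dots,\gamma_K$ be the exponents provided there. Then {\rm(L)} holds in each of the following cases.
\begin{description}
\item{\rm(i)} Two factors: $K=d=2$.
\item{\rm(ii)} Distinct rates: for all $k$ and $j\ge2$, the functions $\Lambda_k^{1j}(\infty,1)-\Lambda_k^{1j}(x,1)$ and $\Lambda_k^{1j}(1,\infty)-\Lambda_k^{1j}(1,x)$ are regularly varying as $x\to\infty$ with index $-\theta_k$, and the numbers $\theta_1\gamma_1,\dots,\theta_K\gamma_K$ are positive and distinct.
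\end{description}
\end{Prop}

For instance, a bivariate product of two factors with tame nonzero $\Lambda_1,\Lambda_2$ has a nonzero lower tail dependence function if and only if (L) holds.

\section{Two subclasses of Liebscher copulas}\label{sec:examples}

In this section and in the proofs, distortions are described by
$$
G_{kj}(s)=-\ln g_j^{(k)}(e^{-s}),\qquad s\ge0 .
$$
The conditions of Theorem~\ref{theoLieb} say that the $G_{kj}$ are nonnegative, nondecreasing and unbounded, and that $\sum_kG_{kj}=\Id$ for each $j$.

\subsection{Clayton-based Liebscher copulas}

Let $C_k$ be the Clayton copula with parameter $\theta_k>0$, so that $\Lambda_k(\bm x)=(\sum_jx_j^{-\theta_k})^{-1/\theta_k}$. The functions $\Lambda_k^{1j}$ are tame and symmetric, and $1-\Lambda_k^{1j}(x,1)\sim x^{-\theta_k}/\theta_k$ as $x\to\infty$. Hence Theorem~\ref{theo:main}(i) applies for all $d$ and $K$, and so does Proposition~\ref{prop:converse}(ii) when the $\theta_k\gamma_k$ are positive and distinct.

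\begin{Example}[Asymmetric lower tail dependence]\label{ex:asym}
Let $K=d=2$, $g_1^{(1)}(u)=g_1^{(2)}(u)=\sqrt u$, $g_2^{(1)}(u)=2\sqrt u/(1+\sqrt u)$ and $g_2^{(2)}(u)=\sqrt u\,(1+\sqrt u)/2$. Neither lower tail case of~\cite{ACG} applies, but {\rm(L)} holds and
$$
\Lambda_L(\Ct;x,y)=\big(x^{-\theta_1/2}+(4y)^{-\theta_1/2}\big)^{-1/\theta_1}\big(x^{-\theta_2/2}+(y/4)^{-\theta_2/2}\big)^{-1/\theta_2}.
$$
\end{Example}

\begin{Example}[Tail dependence without (L)]\label{ex:noL}
Let $d=2$, $K=4$, all $\theta_k=1$, and $\phi(h)=\ln(1+e^h)$. By strict convexity,
$$
\Big\{w\in\R^3:\ \sum_kw_k=0,\ \sum_k\phi(w_k)=\ln9\Big\}
$$
is a smooth closed curve. Let $w(\cdot)$ be a smooth periodic parametrization of it. For $s\ge s_0$, with $s_0$ large, put
$$
G_{k1}(s)=\sqrt s,\quad G_{k2}(s)=\sqrt s+w_k(\ln s)\quad(k\le3),\qquad G_{41}(s)=G_{42}(s)=s-3\sqrt s,
$$
and interpolate linearly on $[0,s_0]$. Equation~\eqref{eq:redL} in the Appendix gives $\Lambda_L(\Ct;\cdot)=\Lambda_4/9$, although $g_2^{(1)}/g_1^{(1)}$ has no limit at $0$. So the sequence in Theorem~\ref{theo:main}{\rm(i)} cannot always be replaced by a full limit.
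\end{Example}

\subsection{Spline-based Liebscher copulas}

When the tail dependence functions of the factors are only piecewise analytic, periodic oscillations of the distortions can cancel exactly and leave a limit of a different form.

\begin{Prop}\label{prop:sharp}
Let $d=2$.
\begin{description}
\item{\rm(i)} Lower tail. For every integer $m\ge1$ there is a Liebscher copula with $K=2m+1$ identical factors such that $\Lambda_k$ is definable and of class $C^m$ on $(0,\infty)^2$, and $\Lambda_L(\Ct;\cdot)$ exists, is nonzero and is not of the form~\eqref{eq:formL}.
\item{\rm(ii)} Upper tail. There is a Liebscher copula with three identical factors such that $\ell_k$ is definable, and $\ell(\Ct;\cdot)$ exists and is not of the form~\eqref{eq:formU}.
\end{description}
\end{Prop}

For $m=1$, the example in (i) has three factors. By Theorem~\ref{theo:main}(iii), this is the smallest possible number.

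\section{Conclusion}\label{sec:concl}

The regularity assumptions in~\cite{ACG} ensure that the tail limits exist, and Theorem~\ref{theo:exist} gives the exact conditions for this to happen for all factors. For tame factors, Theorem~\ref{theo:main} shows that the form of the limits does not depend on such assumptions. Two questions remain. We do not know whether analyticity without definability suffices in Theorem~\ref{theo:main}. Nor do we know whether the rates in Proposition~\ref{prop:converse}(ii) need to be distinct when they are all positive.

\appendix

\section{Proofs of main results}

We first rescale the distortions at each end of the unit interval. Nondecreasing functions whose sum is the identity are $1$-Lipschitz. Hence the two spaces of arrays below are compact and metrizable for locally uniform convergence.

\paragraph{Rescaling in the lower tail}
Suppose that $\liminf_{u\to0}\omega(u)>0$, and set $G_{kj}(s)=s/K$ for $s<0$. By~\eqref{eq:ratio}, $|G_{kj}-G_{k1}|\le R$ for some $R<\infty$. Let $\mathcal H$ be the space of arrays $H=(H_{kj})$ of nondecreasing functions on $\R$ with
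$$
\sum_kH_{kj}=\Id,\qquad H_{k1}(0)=0,\qquad|H_{kj}-H_{k1}|\le R .
$$
It contains $G$ and carries the continuous flow $(T_\sigma H)_{kj}(z)=H_{kj}(\sigma+z)-H_{k1}(\sigma)$. The set $\Omega_L$ of cluster points of $T_\sigma G$ as $\sigma\to\infty$ is nonempty, compact and invariant. Put
$$
P(H;\bm z)=\prod_k\Lambda_k\big(e^{-H_{k1}(z_1)},\dots,e^{-H_{kd}(z_d)}\big).
$$
Divide the $k$th factor of~\eqref{eq:lieb} by $g_1^{(k)}(e^{-\sigma})$, which tends to $0$. Since the convergence defining $\Lambda_k$ is locally uniform,
\begin{equation}\label{eq:redL}
e^{\sigma}\Ct(e^{-\sigma-z_1},\dots,e^{-\sigma-z_d})=P(T_\sigma G;\bm z)+o(1)\qquad\text{as }\sigma\to\infty .
\end{equation}
So $\Lambda_L(\Ct;\cdot)$ exists if and only if $P(H;\cdot)$ is the same for all $H\in\Omega_L$, and then $\Lambda_L(\Ct;e^{-\bm z})=P(H;\bm z)$. With $\eps=e^{-\sigma}$, relation~\eqref{eq:RV} says that $T_\sigma G$ tends to the \emph{affine array} $H_{kj}(z)=\gamma_kz-\ln c_{kj}$. For this array, $P$ is the right-hand side of~\eqref{eq:formL}, and the constraints in~\eqref{eq:formL} express $\sum_kH_{kj}=\Id$.

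\paragraph{Rescaling in the upper tail}
Let $\mathcal A$ be the space of arrays $A=(A_{kj})$ of nonnegative nondecreasing functions on $\R_+$ with $\sum_kA_{kj}=\Id$. It carries the continuous flow $(S_\sigma A)(x)=e^\sigma A(e^{-\sigma}x)$. Let $\Omega_U$ be the set of cluster points of $S_\sigma G$ as $\sigma\to\infty$. We have $C_k(e^{-\eps\bm y})=1-\eps\ell_k(\bm y)+o(\eps)$ uniformly for bounded $\bm y$, and $\Ct(\bm1-\eps\bm x)=\Ct(e^{-\eps\bm x})+O(\eps^2)$. With $D_k(\bm y)=\sum_jy_j-\ell_k(\bm y)$, this gives
\begin{equation}\label{eq:redU}
\frac{1-\Ct(\bm1-\eps\bm x)}{\eps}=\sum_jx_j-\sum_kD_k\Big(\frac{G_{k1}(\eps x_1)}{\eps},\dots,\frac{G_{kd}(\eps x_d)}{\eps}\Big)+o(1).
\end{equation}
If $\ell(\Ct;\cdot)$ exists, it follows that
\begin{equation}\label{eq:redU2}
\ell(\Ct;\bm x)=\sum_jx_j-\sum_kD_k\big(A_{k1}(x_1),\dots,A_{kd}(x_d)\big)\qquad\text{for all }A\in\Omega_U .
\end{equation}

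\paragraph{Recurrence}
By Zorn's lemma, $\Omega_L$ contains a minimal nonempty closed invariant set. Every point $H$ of such a set is \emph{recurrent}, meaning that $T_{\sigma_n}H\to H$ for some $\sigma_n\to\infty$. Indeed, the cluster points of $T_\sigma H$ as $\sigma\to\infty$ form a nonempty closed invariant subset, which must be the whole minimal set. The same holds in $\Omega_U$.

\paragraph{\bf Proof of Proposition~\ref{prop:zero}}
Let $m_k=\min_jg_j^{(k)}(u)$. The $k$th factor of $\Ct(u\bm1)$ lies between $C_k(m_k\bm1)$ and $m_k$, and $C_k(m_k\bm1)=(\lambda_k+o(1))m_k$ if $\Lambda_k$ exists. This proves both bounds.

By monotonicity, $\Lambda_L(\Ct;\cdot)=0$ is equivalent to $\Ct(u\bm1)=o(u)$. If all $\lambda_k$ are positive, the bounds show that this is equivalent to $\omega(u)\to0$. If $\lambda_k=0$, choose $j=j(u)$ maximizing $g_j^{(k)}(u)$, and bound every other factor by its $j$th argument. Then $\Ct(u\bm1)/u\le C_k(g_j^{(k)}(u)\bm1)/g_j^{(k)}(u)\to0$.\CQFD

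\paragraph{\bf Proof of Theorem~\ref{theo:exist}}
For $\bm b\in(0,1]^d$, the Marshall--Olkin copula $C_{\bm b}(\bm u)=\min_ju_j^{b_j}\cdot\prod_ju_j^{1-b_j}$ has stable tail dependence function $\max_jb_jx_j+\sum_j(1-b_j)x_j$. By inclusion--exclusion, its survival copula $\hat C_{\bm b}$ has lower tail dependence function $\min_jb_jx_j$.

(i) If $\omega\to0$, Proposition~\ref{prop:zero} applies. Under (L), $\omega$ has a positive limit, and~\eqref{eq:redL} gives~\eqref{eq:formL}.

Conversely, suppose that $\Lambda_L(\Ct;\cdot)$ exists for all admissible factors. When all factors are comonotonic, $\Ct(u\bm1)/u=\omega(u)$, so $\omega$ has a limit at $0$. Assume that it is positive. Fix $k$ and $\bm x\in(0,\infty)^d$. The numbers $y_j(\eps)=g_j^{(k)}(\eps x_j)/g_1^{(k)}(\eps)$ stay in $[1/\rho,\rho]$ for some $\rho\ge1$. Replace the $k$th comonotonic factor by $\hat C_{\bm b}$, and take the quotient of the two instances of~\eqref{eq:redL}. It follows that $\min_jb_jy_j/\min_jy_j$ converges as $\eps\to0$. The choice $b_j=\rho^{-2}$ and $b_i=1$ for $i\ne j$ shows that $y_j/\min_iy_i$ converges for each $j$. Hence $y_j/y_1$ has a positive limit.

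Taking $x_1=1$, we see that $g_j^{(k)}(\eps x)/g_1^{(k)}(\eps)$ has a positive finite limit for all $k$, $j\ge2$ and $x>0$. This property implies (L). Indeed, $g_j^{(k)}(\eps)/g_1^{(k)}(\eps)$ then tends to some $c_{kj}>0$, and $g_j^{(k)}(\eps x)/g_j^{(k)}(\eps)$ has a limit which is the same for all $j\ge1$. This limit is multiplicative and nondecreasing in $x$, so it equals $x^{\gamma_k}$ with $\gamma_k\ge0$.

(ii) Put $p_{kj}(\eps)=G_{kj}(\eps)/\eps=(1-g_j^{(k)}(1-\eps))/\eps+O(\eps)$. Assume (U), and let $(a_{kj})$ be a cluster point of $(p_{kj}(\eps))$. If $k$ satisfies the first alternative in (U), the $k$th term in~\eqref{eq:redU} tends to $D_k(a_{k1}x_1,\dots,a_{kd}x_d)$. For the second alternative, we use
$$
0\le D_k(\bm y)\le\sum_jy_j-\max_jy_j\le\sum_{i<j}\min(y_i,y_j).
$$
Together with $G_{kj}(\eps x_j)\le G_{kj}(\eps\max_ix_i)$, this shows that the $k$th term tends to $0$. It also shows that $D_k(a_{k1}x_1,\dots,a_{kd}x_d)=0$. Since $\sum_ka_{kj}=1$, \eqref{eq:formU} follows.

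Conversely, fix $k$, take $C_k=C_{\bm b}$, and let the other factors be independence copulas. Evaluate~\eqref{eq:redU} at the indicator vector of a pair $\{i,j\}$. This shows that $\min(b_ip_{ki},b_jp_{kj})$ converges for every $\bm b$. If $\min(p_{ki},p_{kj})\to\mu>0$, the choice $b_i=\mu/2$, $b_j=1$ shows that $p_{ki}$ converges, and by symmetry so does $p_{kj}$. So for each pair, either the minimum tends to $0$ or both functions have positive limits.

If the second alternative in (U) fails, some $p_{ki}$ therefore has a positive limit. Pairing $i$ with any $j\neq i$ shows that $p_{kj}$ converges, possibly to $0$. This is the first alternative.\CQFD

\paragraph{\bf Proof of Theorem~\ref{theo:main}(i)}
The facts (O1)--(O5) and Lemmas~\ref{lem:segment} and~\ref{lem:mixture} are in~\ref{app:aux}. By Proposition~\ref{prop:zero}, all $\lambda_k$ are positive and $\liminf_{u\to0}\omega(u)\ge\Lambda_L(\Ct;\bm1)>0$. Let $\Omega_0\subset\Omega_L$ be a minimal set, let $H\in\Omega_0$, and let $T_{\sigma_n}H\to H$ with $\sigma_n\to\infty$. It suffices to prove that $H$ is an affine array.

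\emph{Step 1: growth of $H$.} If $H_{k1}\equiv0$, recurrence gives $H_{kj}(z)=\lim_nH_{kj}(\sigma_n+z)=H_{kj}(+\infty)$. So every $H_{kj}$ is constant, as required with $\gamma_k=0$.

Let $I$ be the nonempty set of the remaining indices, and let $k\in I$. The set $\{H'\in\Omega_0:H'_{k1}\equiv0\}$ is closed and invariant and does not contain $H$, so it is empty. By compactness there is $L>0$ such that $H'_{k1}(L)-H'_{k1}(-L)>1/L$ for all $H'\in\Omega_0$. Thus $H_{k1}$ increases by at least $1/L$ on every interval of length $2L$. In particular, $H_{kj}(-\infty)=-\infty$ for all $j$. Passing to a subsequence, we may assume that
$$
H_{k1}(\sigma_n)/\sigma_n\to\gamma_k>0,\qquad k\in I .
$$

\emph{Step 2: a functional equation.} Fix $j\ge2$. Put $A=(H_{k1})_{k\in I}$, $B=(H_{kj})_{k\in I}$, $\gamma=(\gamma_k)_{k\in I}$ and
\begin{equation}\label{eq:phi}
\phi_k(h)=-\ln\Lambda_k^{1j}(1,e^{-h}),\qquad F(w)=\sum_{k\in I}\phi_k(w_k),\quad w\in\R^I .
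\end{equation}
Since $\lambda_k\min(x,y)\le\Lambda_k^{1j}(x,y)\le\min(x,y)$, the function $\phi_k(h)-\max(h,0)$ is bounded. Also, $\phi_k$ is analytic and definable.

In the identity $P(H;\bm z)=\Lambda_L(\Ct;e^{-\bm z})$, set $z_1=s$ and $z_j=t$, and let the other coordinates tend to $-\infty$. By Step~1, the left-hand side tends to a positive constant times $\exp\{-s-F(B(t)-A(s))\}$. By homogeneity, the right-hand side tends to $e^{-s}$ times a function of $t-s$. Hence
\begin{equation}\label{eq:FE}
F\big(B(t+r)-A(s+r)\big)=F\big(B(t)-A(s)\big)\qquad\text{for all }r,s,t\in\R .
\end{equation}

\emph{Step 3: a finiteness property.} Write $w\sim w'$ if $F(w+h\gamma)=F(w'+h\gamma)$ for all $h\in\R$. This equivalence relation is definable. We claim that there is $M<\infty$ such that every class has at most $M$ elements.

By (O1), $\phi_k'$ is monotone near $-\infty$ and near $+\infty$. Its limits there are $0$ and $1$, because $\phi_k(h)-\max(h,0)$ is bounded. So $f_k(h)=\gamma_k^2\phi_k''(\gamma_kh)$ is integrable, with integral $\gamma_k>0$. By (O2), an infinite class would contain an injective $C^1$ arc $w(\tau)$. Differentiating twice in $h$, we would find that $\sum_{k\in I}f_k(\cdot+w_k(\tau)/\gamma_k)$ does not depend on $\tau$. This contradicts Lemma~\ref{lem:mixture}. So the classes are finite, and (O3) gives the bound $M$.

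\emph{Step 4: $B$ is affine.} Fix $t,r_1,\dots,r_N\in\R$, and consider the following subsets of $(\R^I)^N$:
\begin{align*}
X&=\big\{(A(s+r_1),\dots,A(s+r_N)):s\in\R\big\},\\
V&=\big\{(y_1,\dots,y_N):\text{for each }t'\in\{0,t\},\ F(B(t'+r_p)-y_p)\text{ does not depend on }p\big\}.
\end{align*}
The set $V$ is closed. It is definable, since only finitely many values of $B$ enter its description. By~\eqref{eq:FE}, $X\subset V$.

Let $v_n=(A(\sigma_n),\dots,A(\sigma_n))$, so that $v_n/\sigma_n\to(\gamma,\dots,\gamma)$. Recurrence gives $A(\sigma_n+s)-A(\sigma_n)\to A(s)$ for all $s$. Therefore $\dist(x+v_n,X)\to0$ for every $x\in X$. By Lemma~\ref{lem:segment}, there is $s\in\R$ such that, for each $t'\in\{0,t\}$,
$$
F\big(B(t'+r_p)-A(s+r_p)+h\gamma\big)
$$
does not depend on $p$ when $|h|$ is small. By analyticity, this holds for all $h\in\R$.

For each $t'\in\{0,t\}$, the vectors $B(t'+r_p)-A(s+r_p)$, $1\le p\le N$, thus lie in one class and take at most $M$ values. Subtracting, we see that the vectors $B(t+r_p)-B(r_p)$ take at most $M^2$ values. As $r_1,\dots,r_N$ are arbitrary, the continuous map $r\mapsto B(t+r)-B(r)$ has finite range, so it is constant. This holds for every $t$, so $B$ is affine. Since $B-A$ is bounded, $B(t)=w+t\gamma$ for some $w\in\R^I$.

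\emph{Step 5: $A$ is linear.} Now~\eqref{eq:FE} gives $F(w+(h+r)\gamma-A(r))=F(w+h\gamma)$ for all $h$ and $r$. So the continuous map $r\mapsto w+r\gamma-A(r)$ takes its values in the finite class of $w$. Since $A(0)=0$, it follows that $A(r)=r\gamma$. As $j\ge2$ was arbitrary, $H$ is an affine array.\CQFD

\paragraph{\bf Proof of Theorem~\ref{theo:main}(ii)}
Choose $A\in\Omega_U$ and $\sigma_n\to\infty$ with $S_{\sigma_n}A\to A$. If $A_{kj}$ vanishes at a positive point, then $(S_{\sigma_n}A)_{kj}\to0$. So each $A_{kj}$ is either identically zero or positive on $(0,\infty)$. For $i\ne j$, let $I_{ij}$ be the set of those $k$ for which none of $\Upsilon_k^{ij}$, $A_{ki}$, $A_{kj}$ is identically zero. Steps~1--3 show that $A_{kj}$ is linear for $k\in I=I_{ij}$.

\emph{Step 1: a functional equation.} For $k\in I$, put $\alpha_k(s)=e^sA_{ki}(e^{-s})$ and $\beta_k(t)=e^tA_{kj}(e^{-t})$. These functions take values in $(0,1]$. For $y,z\in[0,1]^I$, let
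$$
Q(h;y,z)=\sum_{k\in I}\Upsilon_k^{ij}(e^hy_k,z_k).
$$
Apply~\eqref{eq:redU2} with $x_i=e^{-s}$, $x_j=e^{-t}$ and all other coordinates zero, and multiply by $e^t$. By homogeneity,
\begin{equation}\label{eq:FEU}
Q\big(t-s;\alpha(s),\beta(t)\big)\ \text{ depends only on }t-s .
\end{equation}

\emph{Step 2: a finiteness property.} For $y,z\in(0,1]^I$, let
$$
E(y,z)=\big\{\ln y'-\ln z':\ y',z'\in(0,1]^I,\ Q(\cdot\,;y',z')=Q(\cdot\,;y,z)\big\}\subset\R^I,
$$
where logarithms are taken coordinatewise. This is a definable family. The function $L_k(h)=\Upsilon_k^{ij}(e^h,1)$ is analytic, nondecreasing, at most $\min(e^h,1)$ and not identically zero. So $L_k'$ is integrable with positive integral. Moreover,
$$
\partial_hQ(h;y',z')=\sum_{k\in I}z_k'\,L_k'(h+\ln y_k'-\ln z_k').
$$
If $E(y,z)$ were infinite, (O1) and (O2) would give a $C^1$ arc $(y'(\tau),z'(\tau))$ along which $Q(\cdot\,;y',z')$ is constant and $\ln y'-\ln z'$ is injective. This contradicts Lemma~\ref{lem:mixture}. By (O3), there is $M<\infty$ such that every $E(y,z)$ has at most $M$ elements.

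\emph{Step 3: $\beta$ is constant.} Fix $t,r_1,\dots,r_N\in\R$, and consider the following subsets of $\R\times([0,1]^I)^N$:
\begin{align*}
X&=\big\{(s,\alpha(s+r_1),\dots,\alpha(s+r_N)):s\in\R\big\},\\
V&=\big\{(s,y_1,\dots,y_N):\text{for each }t'\in\{0,t\},\ Q(t'-s;y_p,\beta(t'+r_p))\text{ does not depend on }p\big\}.
\end{align*}
The set $V$ is closed and definable, and it contains $X$ by~\eqref{eq:FEU}. Recurrence gives $\alpha(s+\sigma_n)\to\alpha(s)$ for all $s$. So Lemma~\ref{lem:segment} applies with $v_n=(\sigma_n,0,\dots,0)$. It yields $s\in\R$ such that, for each $t'\in\{0,t\}$, the functions $Q(\cdot\,;\alpha(s+r_p),\beta(t'+r_p))$, $1\le p\le N$, agree near $t'-s$. By analyticity, they agree everywhere.

By Step~2, for each $t'\in\{0,t\}$ the vectors $\ln\alpha(s+r_p)-\ln\beta(t'+r_p)$ take at most $M$ values. Hence the vectors $\ln\beta(t+r_p)-\ln\beta(r_p)$ take at most $M^2$ values. As in part (i), $\ln\beta$ is affine. Its coordinates are bounded above, so it is constant. Thus $A_{kj}$ is linear for $k\in I_{ij}$.

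\emph{Step 4: the remaining coordinates.} Set $a_{kj}=A_{kj}(1)$ for all $k,j$, so that $\sum_ka_{kj}=1$. Fix $k$, and call $j$ \emph{linked} if $k\in I_{ij}$ for some $i\ne j$. For linked $j$, we have shown that $A_{kj}(x)=a_{kj}x$.

Let $\bm y\in\R_+^d$ satisfy $y_i=0$ whenever $A_{ki}\equiv0$, and let $\bm y^{(j)}$ be $\bm y$ with $y_j$ replaced by $0$. For $\bm U\sim C_k$, the difference $D_k(\bm y)-D_k(\bm y^{(j)})=y_j+\ell_k(\bm y^{(j)})-\ell_k(\bm y)$ is the limit of
$$
\eps^{-1}\Pr\big(U_j>1-\eps y_j\text{ and }U_i>1-\eps y_i\text{ for some }i\ne j\big).
$$
By the union bound, it lies between $0$ and $\sum_{i\ne j}\Upsilon_k^{ij}(y_i,y_j)$. This sum vanishes if $j$ is not linked. So on such vectors, $D_k$ depends only on the linked coordinates. Consequently,
$$
D_k\big(A_{k1}(x_1),\dots,A_{kd}(x_d)\big)=D_k(a_{k1}x_1,\dots,a_{kd}x_d),
$$
and~\eqref{eq:redU2} becomes~\eqref{eq:formU}.\CQFD

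\paragraph{\bf Proof of Theorem~\ref{theo:main}(iii)}
As in (i), $\lambda_1\lambda_2>0$ and $\liminf_{u\to0}\omega(u)>0$. Define $\phi_1,\phi_2$ by~\eqref{eq:phi}. For $h\in\R$, let $J_h$ be the set of cluster values, as $\sigma\to\infty$, of
$$
\zeta_h(\sigma)=G_{12}(\sigma+h)-G_{11}(\sigma).
$$
Since $\zeta_h$ is bounded and continuous, $J_h$ is a compact interval. By~\eqref{eq:redL},
\begin{equation}\label{eq:two}
\phi_1(z)+\phi_2(h-z)=-\ln\Lambda_L(\Ct;1,e^{-h})\qquad\text{for all }z\in J_h .
\end{equation}
Choose $t_n\to\infty$ such that $G_{12}(t_n)/t_n\to\gamma\in[0,1]$ and $t_n^{-1}\int_0^{t_n}\zeta_0\to w\in\R$. We have
$$
\int_0^{t_n}(\zeta_h-\zeta_0)=\int_{t_n}^{t_n+h}G_{12}-\int_0^hG_{12},
$$
so $t_n^{-1}\int_0^{t_n}\zeta_h\to\gamma h+w$. Hence $\gamma h+w\in J_h$ for every $h$. Insert this value in~\eqref{eq:two} and use homogeneity. This gives~\eqref{eq:formL} with $\gamma_1=\gamma$, $\gamma_2=1-\gamma$, $c_{11}=c_{21}=1$ and $c_{12}=1/c_{22}=e^{-w}$.\CQFD

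\paragraph{\bf Proof of Proposition~\ref{prop:converse}}
(i) The left-hand side of~\eqref{eq:two} is an analytic and unbounded function of $z\in\R$. So it is constant on no interval of positive length, and $J_h$ is a single point. Thus $g_2^{(k)}(\eps x)/g_1^{(k)}(\eps)$ has a positive finite limit for $k=1$ and every $x>0$. The same holds for $k=2$, since the product of the two ratios is $x$. As in the proof of Theorem~\ref{theo:exist}(i), this implies (L).

(ii) Let $H^*\in\Omega_L$ be the affine array given by Theorem~\ref{theo:main}(i). It is a fixed point of the flow. Number the factors so that $\theta_1\gamma_1<\dots<\theta_K\gamma_K$. Choose $\eta>0$ such that the intervals $\Theta_k=[\theta_k(\gamma_k-\eta),\theta_k(\gamma_k+\eta)]$ are disjoint subsets of $(0,\infty)$.

Suppose that $T_\sigma G$ does not converge to $H^*$. Then there is a closed ball $\mathcal N\subset\mathcal H$ of positive radius centered at $H^*$ such that $T_\sigma G\notin\mathcal N$ for arbitrarily large $\sigma$. We take it so small that $|H'_{k1}(1)-\gamma_k|\le\eta$ for all $H'\in\mathcal N$ and all $k$. Let $T_{\sigma_n}G\to H^*$ with $\sigma_n\to\infty$, and let $\tau_n$ be the first time after $\sigma_n$ at which the distance to $H^*$ equals the radius of $\mathcal N$. Since $H^*$ is fixed, $\tau_n-\sigma_n\to\infty$. Any cluster point $H$ of $T_{\tau_n}G$ therefore satisfies
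$$
H\in\Omega_L,\qquad H\ne H^*,\qquad T_\sigma H\in\mathcal N\ \text{ for all }\sigma\le0 .
$$
By the last property, the cluster values of $H_{kj}(z)/z$ as $z\to-\infty$ lie in $[\gamma_k-\eta,\gamma_k+\eta]$. In particular, $H_{kj}(-\infty)=-\infty$.

Fix $j\ge2$. Write $A_k=H_{k1}$, $B_k=H_{kj}$ and $w_k=H^*_{kj}(0)$, and define $\phi_k$ by~\eqref{eq:phi}. In $P(H;\cdot)=P(H^*;\cdot)$, let the coordinates other than $1$ and $j$ tend to $-\infty$. We obtain
\begin{equation}\label{eq:compare}
\sum_k\phi_k\big(B_k(t)-A_k(s)\big)=\sum_k\phi_k\big(\gamma_k(t-s)+w_k\big).
\end{equation}
On each side the arguments sum to $t-s$. So~\eqref{eq:compare} remains true when all $\phi_k$ are replaced by $\phi_k^-$, or all by $\phi_k^+$, where
$$
\phi_k^-(h)=\ln\frac{\Lambda_k^{1j}(1,\infty)}{\Lambda_k^{1j}(1,e^{-h})}=\phi_k(h)+\text{const},\qquad
\phi_k^+(h)=\ln\frac{\Lambda_k^{1j}(\infty,1)}{\Lambda_k^{1j}(e^h,1)}=\phi_k(h)-h+\text{const}.
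$$
These functions are positive and monotone. By regular variation, as $h\to\pm\infty$,
\begin{equation}\label{eq:rates}
\phi_k^\pm(h+a)/\phi_k^\pm(h)\to e^{\mp\theta_ka}\quad(a\in\R),\qquad\ln\phi_k^\pm(h)\sim-\theta_k|h| .
\end{equation}
Use the $\phi_k^-$, fix $s$, and let $t\to-\infty$. On either side, the logarithm of the $k$th term divided by $t$ has its cluster values in $\Theta_k$. So the terms with $k=1$ dominate, and their ratio tends to $1$. By~\eqref{eq:rates} and monotonicity,
$$
\big(B_1(t)-\gamma_1t-w_1\big)-\big(A_1(s)-\gamma_1s\big)\longrightarrow0 .
$$
Thus $A_1(s)-\gamma_1s$ does not depend on $s$, and it equals $A_1(0)=0$. The same argument with the $\phi_k^+$, with $t$ fixed and $s\to-\infty$, then gives $B_1(t)=\gamma_1t+w_1$.

The terms with $k=1$ now cancel, and the argument can be repeated for $k=2,\dots,K$. As $j$ was arbitrary, $H=H^*$. This is a contradiction.\CQFD

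\paragraph{\bf Proof of Proposition~\ref{prop:sharp}}
If $\Lambda$ is concave and homogeneous on $\R_+^2$ with $0\le\Lambda\le\min(x,y)$, then $x+y-\Lambda$ is the stable tail dependence function of an extreme-value copula~\cite{GudendorfSegers}. This copula has upper tail dependence function $\Lambda$, and its survival copula has lower tail dependence function $\Lambda$.

(i) Let $\phi$ be the $C^1$ function that vanishes on $(-\infty,-1]$ and whose second derivative is the probability density proportional to $(1-h^2)^{m-1}$ on $(-1,1)$. Then $\phi$ is convex and of class $C^m$. It is a polynomial of degree $2m$ on $[-1,1]$, and it equals $\max(h,0)$ elsewhere. Put $\Lambda(x,y)=x\exp\{-\phi(\ln(x/y))\}\le\min(x,y)$. The derivative of $\Lambda(1,\cdot)$ at $e^{-h}$ is $e^{h-\phi(h)}\phi'(h)$, which is nondecreasing in $h$. So $\Lambda$ is concave, and we can take $K=2m+1$ identical factors with $\Lambda_k=\Lambda$. Let $G_{k1}=G_{k2}=H_k$ on $\R_+$, where
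$$
H_k(s)=\frac sK+\frac1{4\pi}\Big(\sin\frac{2\pi(s+k)}K-\sin\frac{2\pi k}K\Big).
$$
These functions are increasing, their sum is $\Id$, and $H_k(s+K)=H_k(s)+1$. Hence the increment
$$
H_k(s+h)-H_k(s)=\frac hK+\frac1{2\pi}\sin\frac{\pi h}K\,\cos\frac{2\pi(s+k+h/2)}K
$$
lies in $[-1,1]$ exactly when $|h|\le K$. For $|h|\ge K$, it follows that $\sum_k\phi(H_k(s+h)-H_k(s))=\max(h,0)$. For $|h|\le K$, we are summing a trigonometric polynomial of degree at most $2m<K$ over $K$ equally spaced angles. The sum is therefore
$$
\tilde\phi(h)=\frac K{2\pi}\int_0^{2\pi}\phi\Big(\frac hK+\frac1{2\pi}\sin\frac{\pi h}K\cos\vartheta\Big)\,\mathrm d\vartheta .
$$
In both cases the sum does not depend on $s$. By~\eqref{eq:redL}, $\Lambda_L(\Ct;\cdot)$ exists, and $-\ln\Lambda_L(\Ct;1,e^{-h})=\tilde\phi(h)$ for $|h|\le K$.

Now $\tilde\phi$ is a polynomial in $h$ and $\sin(\pi h/K)$, in which $\sin^{2m}(\pi h/K)$ has a nonzero constant coefficient. The sine is not an algebraic function, so $\tilde\phi$ is a polynomial on no interval. Under~\eqref{eq:formL}, it would have the form $\text{const}+\sum_k\phi(\gamma_kh+w_k)$, which is piecewise polynomial.

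(ii) Take three identical factors with upper tail dependence function $\min(x,y,e^{-\pi}\sqrt{xy})$. Let $G_{k1}=G_{k2}=A_k$, where
$$
A_k(x)=\frac x{51}\Big(4+\sqrt2\cos\big(\ln x+2\pi k/3\big)\Big)^2 .
$$
These functions are increasing because $\sqrt{10}<4$. Their sum is $\Id$, and $A_k(e^{2\pi}x)=e^{2\pi}A_k(x)$. So $|\ln(A_k(x)/A_k(y))|\le2\pi$ exactly when $|\ln(x/y)|\le2\pi$. In this range,
$$
\sum_kD_k\big(A_k(x),A_k(y)\big)=e^{-\pi}\sum_k\sqrt{A_k(x)A_k(y)}=e^{-\pi}\sqrt{xy}\ \frac{16+\cos\ln(x/y)}{17}.
$$
Outside this range, the left-hand side equals $\min(x,y)$. It is thus homogeneous, and by~\eqref{eq:redU} it equals $\Lambda_U(\Ct;x,y)$. Under~\eqref{eq:formU}, $\Lambda_U(\Ct;x,1)$ would be piecewise a linear combination of $1$, $\sqrt x$ and $x$, which it is not.\CQFD

\section{Auxiliary results}\label{app:aux}

We use the following facts about an o-minimal structure on the real field. The first four can be found in~\cite{vdD}, and a proof of the last is in~\cite{LionSpeissegger}.
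\begin{description}
\item[(O1)] Sets and functions described by first-order formulas in definable ones, with real parameters, are definable. A definable function of one variable is $C^1$ and monotone on each of finitely many open intervals that cover all but finitely many points of its domain.
\item[(O2)] Every definable family of nonempty sets has a definable selection. Every infinite definable set contains a definable injective $C^1$ arc.
\item[(O3)] In a definable family of finite sets, the cardinalities are bounded.
\item[(O4)] Dimension is monotone, additive on products and invariant under definable bijections. For a nonempty definable set $Y$, $\dim(\overline Y\setminus Y)<\dim Y$.
\item[(O5)] A Hausdorff limit of members of a definable family of uniformly bounded nonempty compact sets is definable.
\end{description}

The first lemma combines the asymptotic invariance principle of~\cite{PeterzilSteinhorn,PeterzilStarchenko} with recurrence. The set $X$ is not assumed to be definable.

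\begin{Lem}\label{lem:segment}
Let $\emptyset\ne X\subset V\subset\R^q$, with $V$ closed and definable. Suppose that $|v_n|\to\infty$, $v_n/|v_n|\to\nu$, and $\dist(x+v_n,X)\to0$ for every $x\in X$. Then there is $x\in X$ such that $x+h\nu\in V$ for all sufficiently small $|h|$.
\end{Lem}

\paragraph{\bf Proof}
Among the closed definable sets $W$ with $X\subset W\subset V$, choose one of least dimension $m$. Let $\kappa(x)=x/(1+|x|)$. The unions of $\kappa(W-v)$ with the unit sphere, for $v\in\R^q$, form a definable family of compact subsets of the closed unit ball. Along a subsequence of $(v_n)$, they converge in the Hausdorff metric. By (O5), the preimage $W_\infty$ of the limit under $\kappa$ is definable. It contains $X$, and $\dist(x+v_n,W)\to\dist(x,W_\infty)$ locally uniformly in $x$.

First, $\dim W_\infty\le m$. For each $\eta>0$, there is $v$ such that every point of $W_\infty$ of norm at most $1/\eta$ is within distance $\eta$ of $W-v$. By (O2), we can choose $v=v(\eta)$ definably. The set $Z=\{(\eta,x):\eta>0,\ x\in W-v(\eta)\}$ has dimension $m+1$, and $\{0\}\times W_\infty\subset\overline Z\setminus Z$. So (O4) gives the bound.

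Second, $W_\infty+\R\nu=W_\infty$. Let $\delta=\min(1,\dist(\cdot,W))$ and $h\in\R$. We claim that
\begin{equation}\label{eq:radial}
\delta(y+hy/|y|)-\delta(y)\to0\qquad\text{as }|y|\to\infty .
\end{equation}
Otherwise, (O1) and (O2) give a definable $C^1$ curve $y(r)$, defined for large $r$ and with $|y(r)|=r$, along which this difference stays away from $0$. By (O1), each coordinate of $y'(r)$ has a limit in $[-\infty,\infty]$. The corresponding coordinate of $y(r)/r$ has the same limit, which is therefore finite. Hence $y(r+h)-y(r)-hy(r)/r\to0$. The bounded definable function $\delta(y(r))$ converges, and $\delta$ is Lipschitz. So the difference tends to $0$ along the curve, a contradiction. Now apply~\eqref{eq:radial} to $y=x+v_n$ with $x\in W_\infty$. It gives $\delta(x+h\nu+v_n)\to0$, that is, $x+h\nu\in W_\infty$.

Finally, let $Y=W_\infty\setminus W$. The closed definable set $W\cap\overline Y$ is contained in $\overline Y\setminus Y$, so it is empty or has dimension less than $m$. By the choice of $W$, it does not contain $X$. Take $x\in X\setminus\overline Y$. All points of $W_\infty$ near $x$ belong to $W\subset V$. This applies to $x+h\nu$ for small $|h|$.\CQFD

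\begin{Lem}\label{lem:mixture}
Let $f_1,\dots,f_n$ be real integrable functions on $\R$ with positive integrals. Let $m_k>0$ and $v_k$ be real $C^1$ functions on an open interval $J$. If the function $\sum_km_k(\tau)f_k(\cdot+v_k(\tau))$ does not depend on $\tau\in J$, then every $v_k$ is constant.
\end{Lem}

\paragraph{\bf Proof}
Call this function $-f_0$, and set $m_0=1$ and $v_0=0$. Taking Fourier transforms,
\begin{equation}\label{eq:fourier}
\sum_{k=0}^n\hat f_k(\xi)\,m_k(\tau)\,e^{\mathrm i\xi v_k(\tau)}=0,\qquad\xi\in\R,\ \tau\in J .
\end{equation}
Suppose that $v_1$, say, is not constant. After shrinking $J$, we may assume that $v_1'$ has no zero, and that each $v_k'-v_l'$ either vanishes identically or has no zero. Partition $\{0,\dots,n\}$ into classes $I_1,\dots,I_q$ according to the function $v_k'$. Choose one function $V_c$ among the $v_k$, $k\in I_c$, and number the classes so that $V_1'<\dots<V_q'$. The indices $0$ and $1$ lie in different classes.

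Let $\mu_{c,1},\dots,\mu_{c,n_c}$ be a basis of the span of $\{m_k:k\in I_c\}$. By first shrinking $J$ so as to minimize $\sum_cn_c$, we may assume that each basis stays linearly independent on every subinterval. Take disjoint subintervals $J_1<\dots<J_q$. In each $J_c$, choose $n_c$ points at which the matrix of values of $\mu_{c,1},\dots,\mu_{c,n_c}$ is invertible. For $z\in\mathbb C$, let
$$
\Delta(z)=\det\big[\mu_{c,a}(\tau)\,e^{zV_c(\tau)}\big],
$$
with rows indexed by $(c,a)$ and columns by the chosen points $\tau$. By Laplace expansion,
$$
\Delta(z)=\sum_\chi\Delta_\chi\exp\Big(z\sum_\tau V_{\chi(\tau)}(\tau)\Big).
$$
Here $\chi$ ranges over the assignments of points to classes that give $n_c$ points to class $c$, and $\Delta_\chi$ is, up to sign, the product of the corresponding minors of the $\mu_{c,a}$.

If $\tau<\tau'$ and $\chi(\tau)>\chi(\tau')$, exchanging these two values strictly increases $\sum_\tau V_{\chi(\tau)}(\tau)$, because $V_{\chi(\tau)}-V_{\chi(\tau')}$ is strictly increasing. So the unique maximizer assigns the points of $J_c$ to $c$, and its coefficient is nonzero. Thus the entire function $\Delta$ is not identically zero, and $\Delta(\mathrm i\xi)\ne0$ for all small real $\xi\ne0$.

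For such $\xi$, the functions $\mu_{c,a}e^{\mathrm i\xi V_c}$ are linearly independent. Since $v_k-V_c$ is constant for $k\in I_c$, the contribution of each class to~\eqref{eq:fourier} vanishes separately. Let $I_c$ be the class of the index $1$, and let $\xi\to0$. We obtain $\sum_{k\in I_c}m_k(\tau)\int f_k=0$. This is impossible, because $0\notin I_c$ and so every term is positive.\CQFD

\end{document}
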